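\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newtheorem*{observation}{Observation}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\rdy}{\mathsf{R}}
\newcommand{\nrdy}{\mathsf{N}}

\begin{document}
\title[Undecidability of possible death in excitatory neural nets]{Undecidability of
possible death in excitatory stochastic neural nets with thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that in Coregliano's continuous time model for neural nets, if neurons may
have a threshold past which they are bound to discharge, then no algorithm decides
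whether a net with non-negative influences dies with positive probability. A fixed
number of identical neurons is enough. For Coregliano's staircase decay, integer
thresholds and sufficiently many neurons, the problem is decidable if and only if at
most one threshold exceeds~$1$.
\end{abstract}

\maketitle

\section{Introduction}

Starting from the neural nets of Galves and L\"ocherbach~\cite{GL},
Coregliano~\cite{Cor} defined a continuous time model and determined when it dies,
i.e., when it has only finitely many discharges. For non-negative influences and
positive initial potentials, death has positive probability exactly when a certain
digraph is acyclic, and it is then almost sure~\cite[Theorem~4.3]{Cor}. The theorem
makes two assumptions on each neuron: every positive potential gives a positive
discharge rate, and either all positive potentials decay to zero or none does. That
work closes with a decay that violates the second assumption, namely
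\begin{equation}\label{eq:stair}
  V(u,t)=\floor{u}+(u-\floor{u})e^{-t},
\end{equation}
which we call the staircase decay.

We show that without the first assumption no computable criterion can replace
acyclicity, even if all other hypotheses are kept. Our neurons have a positive rate
only from an integer threshold~$\theta$ on. Potentials in $[\theta-1,\theta)$ decay
exponentially to~$\theta-1$, and potentials that have reached~$\theta$ do not decay
below it. For any fixed and sufficiently large family of such neurons, two of which
have threshold at least~$2$, it is undecidable whether given non-negative rational
influences and initial potentials lead to death with positive probability. For the
staircase decay the number two is best possible: with at most one threshold above~$1$
there is still a criterion in terms of acyclic digraphs. We do not settle whether
\emph{almost sure} death is decidable.

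Other results on the death of finite excitatory nets, due to Duarte and Ost~\cite{DO}
and to Robert and Touboul~\cite{RT}, also give simple conditions. The closest negative
result is by Baeumer and Kresin~\cite{BK}, who prove that stationarity of rectified
Hawkes processes is undecidable when interactions have both signs, whereas the
non-negative case is decided by a spectral radius. Turing machines have been simulated
by deterministic spiking neurons with inhibition~\cite{Maa}, and by asynchronous
spiking systems whose firing rules need not be monotone in the potential~\cite{Cav}.
Here there is no inhibition, the decays and rates are monotone in the potential, and
all discharge times are random.

The proof stores the state of a probabilistic automaton in the discharge times. We
first treat the decidable case, then describe the parts of the construction, and
assemble them in the last section.

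\section{Threshold neurons}

In this section we recall the model and show what changes when a second neuron has
threshold greater than~$1$.

\subsection{The model}

A net consists of a finite set~$I$ of neurons, influences $W_{i\to j}\geq0$ for
$i\neq j$, initial potentials $a(i)\geq0$, decays
$V_i\colon\RR_+\times\RR_+\to\RR_+$ and non-decreasing rate functions
$\varphi_i\colon\RR_+\to\RR_+$. As in~\cite[Section~4]{Cor}, the function $V_i(u,t)$ is
non-decreasing in~$u$ and non-increasing in~$t$, it satisfies $V_i(u,0)=u$ and
$V_i(u,t+t')=V_i(V_i(u,t),t')$, and $\varphi_i\circ V_i$ is measurable.

Between discharges the potential $U_t(i)$ follows~$V_i$, and neuron~$i$ discharges at
rate $\varphi_i(U_t(i))$. When it does, its potential is set to~$0$ and every $j\neq i$
receives the \emph{input} $W_{i\to j}$, which is added to its potential. We write $n_0$
for the total number of discharges, so death is the event $\{n_0<+\infty\}$.

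Let $\theta\geq1$ be an integer and $b=\theta-1$. A neuron is a \emph{threshold neuron}
with threshold~$\theta$ if
\begin{enumerate}
\item $\varphi(u)>0$ if and only if $u\geq\theta$;
\item $V(u,t)\geq\theta$ whenever $u\geq\theta$;
\item $V(u,t)=b+(u-b)e^{-t}$ whenever $b\leq u<\theta$.
\end{enumerate}
The staircase decay satisfies the last two conditions for every~$\theta$. For
$\theta=1$ we obtain a leaky integrate-and-fire neuron with a random delay between
reaching the threshold and discharging. From now on all neurons are threshold neurons.
Their thresholds may differ, and the symbols $\theta$ and~$b$ always refer to the
neuron whose potential or input is being described.

A neuron is \emph{ready} if its potential is at least~$\theta$. It can become ready
only by receiving an input, and it then stays ready until it discharges. A \emph{run}
is a finite sequence of discharges, of neurons $i_1,\dots,i_n$ at times
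$0<t_1<\dots<t_n$, in which each $i_k$ is ready just before~$t_k$. A run is
\emph{terminal} if no neuron is ready after it. A terminal run is \emph{robust} if it
remains a terminal run under all sufficiently small changes of its times.

\begin{lemma}\label{lem:runs}
Almost surely on $\{n_0<+\infty\}$, the discharges form a terminal run. If there is a
robust terminal run, then $\PP(n_0<+\infty)>0$.
\end{lemma}

\begin{proof}
Almost surely, only ready neurons discharge and no two discharge at the same time. A
ready neuron has rate at least $\varphi(\theta)>0$ until it discharges, so a state with
a ready neuron is almost surely followed by another discharge. This proves the first
claim.

The probability that the discharges are exactly those of $i_1,\dots,i_n$, with times in
a set $B\subset\{0<t_1<\dots<t_n\}$, is
\begin{equation*}
  \int_B\prod_{k=1}^n\varphi_{i_k}(U_{t_k^-}(i_k))\,
  \exp\Bigl(-\int_0^{+\infty}\sum_{i\in I}\varphi_i(U_t(i))\,dt\Bigr)dt_1\cdots dt_n.
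\end{equation*}
For a terminal run the product is positive, and the rates are bounded before~$t_n$ and
vanish after it. Hence the integrand is positive. A robust terminal run provides a
non-empty open set~$B$ on which this holds.
\end{proof}

\subsection{One high threshold}

Suppose that all neurons have the staircase decay and that all have threshold~$1$,
except possibly one neuron~$i_0$ with threshold~$\theta_0$. Let $D$ be the digraph on
$I\setminus\{i_0\}$ whose arcs are the pairs $ij$ with $W_{i\to j}\geq1$. Let $A_0$ be
the set of vertices reachable in~$D$ from $\{i\neq i_0:a(i)\geq1\}$, and let $A_1$ be
the set of vertices reachable from $\{i\neq i_0:W_{i_0\to i}\geq1\}$ (paths of length
zero are allowed). Finally, let
\begin{equation*}
  w_0=\floor{a(i_0)}+\sum_{i\in A_0}\floor{W_{i\to i_0}},\qquad
  w_1=\sum_{i\in A_1}\floor{W_{i\to i_0}}.
\end{equation*}

\begin{proposition}\label{prop:one}
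In this setting, $\PP(n_0<+\infty)>0$ if and only if both of the following hold:
\begin{enumerate}
\item $D[A_0]$ is acyclic;
\item if $w_0\geq\theta_0$, then $D[A_1]$ is acyclic and $w_1<\theta_0$.
\end{enumerate}
For rational data these conditions can be checked in polynomial time.
\end{proposition}

\begin{proof}
The decay preserves the integer part of a potential, and an input~$w$ raises the
integer part by at least~$\floor{w}$.

Consider a terminal run. If $ij$ is an arc of~$D$ and $i$ discharges, then $j$
discharges after the last discharge of~$i$. Hence every neuron of~$A_0$ discharges and
$D[A_0]$ is acyclic. If $w_0\geq\theta_0$, then $i_0$ must discharge too. Every neuron
of~$A_1$ then discharges after the last discharge of~$i_0$, so $D[A_1]$ is acyclic and
the final potential of~$i_0$ is at least~$w_1$. Thus $w_1<\theta_0$.

Conversely, choose $\tau$ so large that $e^{-\tau}+w-\floor{w}<1$ for every
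influence~$w$. If all wait times exceed~$\tau$, then every input~$w$ raises the integer
part by exactly~$\floor{w}$. With such wait times, let the neurons of~$A_0$ discharge
once each, in a topological order. Each is ready at its turn. Afterwards no neuron
other than~$i_0$ is ready, and the potential of~$i_0$ has integer part~$w_0$. If
$w_0\geq\theta_0$, let $i_0$ discharge, followed by the neurons of~$A_1$ in a
topological order. In both cases we get a robust terminal run, and
Lemma~\ref{lem:runs} applies.
\end{proof}

\subsection{Two high thresholds}

With two thresholds above~$1$, there is activity that cannot be stopped by waiting but
can be stopped by extra excitation. The \emph{switch} consists of neurons $o_1,o_2$
with thresholds at least~$2$ and a third neuron~$o$. Each of $o_1,o_2$ receives~$b$
from~$o$, and $o$ receives~$\theta$ from each of $o_1,o_2$.

\begin{proposition}\label{prop:switch}
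Suppose that $o_1$ starts with potential~$\theta$ and that $o_2$ and~$o$ start with
potential~$b$. As long as the switch gets no input from outside, one of its neurons is
ready.
\end{proposition}

\begin{proof}
The decays fix $0$ and~$b$, and $2b\geq\theta$ for $o_1$ and~$o_2$. Writing $\rdy$ for
ready and $\nrdy$ for not ready, the state of $(o_1,o_2,o)$ can only move along the
cycle
\begin{equation*}
  (\rdy,b,\nrdy)\to(0,b,\rdy)\to(b,\rdy,\nrdy)\to(b,0,\rdy)\to(\rdy,b,\nrdy).\qedhere
\end{equation*}
\end{proof}

\begin{remark}
If $o_1$ and $o_2$ are both ready, then the discharges $o_1,o_2,o$ lead to $(b,b,0)$,
where no neuron is ready, while the discharges $o_1,o,o_2$ lead into the cycle above.
So the zero-one law of~\cite{Cor} already fails for three threshold neurons.
\end{remark}

\section{Computing with discharge times}\label{sec:parts}

We want a net in which the switch can receive its extra excitation, and the rest of the
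net can then stop, exactly when a given automaton accepts some word. In this section we
present the parts of that net.

\subsection{Probabilistic automata}

An \emph{automaton} of dimension~$d$ consists of two rational $d\times d$ matrices
$M_1,M_2$ with non-negative entries and row sums~$1$, a rational probability row
vector~$\pi$, a column vector $f\in\{0,1\}^d$ and a rational number $c\in[0,1]$. It
\emph{accepts} the word $\alpha_1\cdots\alpha_n$, where $n\geq0$, if
$\pi M_{\alpha_n}\cdots M_{\alpha_1}f>c$. We use the following result, which goes back
to Paz~\cite{Paz} and was proved for a fixed dimension by Blondel and
Canterini~\cite{BC}.

\begin{theorem}\label{thm:pfa}
There is a~$d$ for which no algorithm decides whether a given automaton of
dimension~$d$ accepts some word.
\end{theorem}

We fix this~$d$ and write $[d]=\{1,\dots,d\}$. We add a third letter whose matrix~$M_3$
is the identity. This changes neither the existence of an accepted word nor the length
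of a shortest one. Given a word, let
\begin{equation*}
  Y_0=(1,\dots,1)^{\mathsf T}+f,\qquad Y_\ell=M_{\alpha_\ell}Y_{\ell-1},\qquad
  \kappa=1+c.
\end{equation*}
Then $Y_\ell\in[1,2]^d$, and $\alpha_1\cdots\alpha_\ell$ is accepted if and only if
$\pi Y_\ell>\kappa$.

\subsection{Deadlines}

We call $x=e^t$ the \emph{date} of the time~$t$. This change of variable makes all our
conditions linear. It is used in the same way, for deterministic neurons, by
Mostafa~\cite{Mos}.

Suppose that a neuron has potential $b+q$ at date~$x_0$, with $q\geq0$, and then
receives inputs $w_h$ at dates~$x_h$ without discharging. Its \emph{charge} at date~$x$
is
\begin{equation}\label{eq:charge}
  Q(x)=\frac1x\Bigl(qx_0+\sum_{h:\,x_h\leq x}w_hx_h\Bigr).
\end{equation}
Its potential is $b+Q(x)$ until the charge first becomes at least~$1$, and from then on
the neuron is ready.

In particular, take $q=0$ and inputs $\eta\gamma_h$ of total less than~$1$, followed by
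an input $1-\eta$ at date~$x$. The last input makes the neuron ready if and only if
\begin{equation}\label{eq:deadline}
  x\leq\sum_h\gamma_hx_h.
\end{equation}
If the activity can only go on through this neuron, then~\eqref{eq:deadline} is a
deadline. We will use deadlines to force suitably scaled dates to be at most the
entries of~$Y_\ell$. Equality has probability zero, but every error is in the direction
that makes acceptance harder. One-sided errors were used for a similar purpose in
hybrid automata by Henzinger and Raskin~\cite{HR}.

\subsection{Guards}

Lower bounds on dates come from two \emph{guards} $z$ and~$z'$, each of which
receives~$\theta$ from the other. Once a guard is ready, some guard is ready at all
later times. Hence in a terminal run the charges of both guards stay below~$1$.

The guard~$z'$ keeps events apart. All its other inputs equal $1-1/L$, for a constant
$L>1$. If two of them arrive at dates $x<x'$ and the charge stays below~$1$, then
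$(1-1/L)(1+x/x')<1$, that is,
\begin{equation}\label{eq:apart}
  x'>(L-1)x.
\end{equation}
Conversely, if it starts from charge~$0$ and consecutive dates have ratio at
least~$2L$, then its charge is at most $(1-1/L)/(1-1/(2L))<1$.

The guard~$z$ is a clock. It has charge $1/3$ at date~$1$, and receives $1-1/\Lambda$
at dates $\Lambda^\ell y_\ell/3$ for $\ell=1,2,\dots$, where $\Lambda>1$ is a constant.
By~\eqref{eq:charge}, its charge just after the $\ell$-th input is
\begin{equation}\label{eq:clock}
  Q_\ell=1-\frac{y_\ell-\overline y_\ell}{\Lambda y_\ell},\qquad\text{where}\quad
  \overline y_\ell=\Lambda^{1-\ell}+(\Lambda-1)\sum_{h=1}^{\ell-1}\Lambda^{h-\ell}y_h.
\end{equation}
Note that $\overline y_\ell$ is a convex combination of $1,y_1,\dots,y_{\ell-1}$. So if
$Q_1,\dots,Q_n<1$, then $y_1,\dots,y_n>1$ by induction. On the other hand, the choice
$y_\ell=(1+\varepsilon)^\ell$ with $\varepsilon>0$ gives $Q_\ell<1$, and $Q_\ell\to1$
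as $\varepsilon\to0$.

\subsection{Choosing letters}

Without inhibition, one branch of a net cannot turn off another. We therefore impose
the deadlines of all three letters at once, and give each letter a \emph{selector}
neuron whose discharge relaxes the deadlines of the other two. The guard~$z'$ leaves
room for only one selector discharge per step of the automaton, so the deadlines of
some letter always remain in force.

\section{Formalization}

Fix an automaton of dimension~$d$ and let
\begin{equation*}
  p=2d+2,\qquad C=3^{p+1},\qquad L=4C,\qquad\Lambda=4L^2,\qquad\eta=\frac1{6\Lambda}.
\end{equation*}
Note that $L-1>3C$ and $(L-1)^3>4\Lambda$. For $\alpha\in\{1,2,3\}$ and $i,j\in[d]$,
define
\begin{align*}
  \gamma_\alpha(0,p)&=2\Lambda\,3^{-p}, &
  \gamma_\alpha(j,d+i)&=\Lambda\,3^{j-d-i}M_\alpha(j,i),\\
  \gamma_\alpha(d+j,j)&=3^d, &
  \gamma_\alpha(k,0)&=2\cdot3^k\quad\text{for }k\in\{p-1,p\},
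\end{align*}
and let $\gamma_\alpha(k,h)=0$ for all other $k,h\in\{0,\dots,p\}$. Then
$\sum_h\gamma_\alpha(k,h)\leq\Lambda$ for every~$k$. Let also
\begin{equation*}
  v_i=(1-1/\Lambda)\,3^{p-d-i}\,\pi(i)/\kappa\qquad(i\in[d]),
\end{equation*}
so that $\sum_iv_i\leq C$.

The net has \emph{relays} $r_k$, \emph{testers} $s_{k,\alpha}$ and selectors $m_\alpha$,
where $k\in\{0,\dots,p\}$ is read modulo $p+1$ and $\alpha\in\{1,2,3\}$. It also has
the guards $z,z'$, an output neuron~$g$ and the switch. This makes
\begin{equation*}
  N_0=4(p+1)+9=8d+21
\end{equation*}
neurons. They are arbitrary threshold neurons, except that $o_1$ and~$o_2$ have
thresholds at least~$2$. Besides those of the switch, the influences are as follows.
Contributions with the same source and target are added.

\begin{enumerate}
\item $r_k$ receives $b$ from $r_{k-1}$ and $2/5$ from each $s_{k-1,\alpha}$.
\item $s_{k,\alpha}$ receives $b$ from $r_{k+1}$, receives $1-\eta$ from~$r_k$, and
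  receives $\eta\gamma_\alpha(k,h)$ from each~$r_h$. If $k\in[d]$, it also receives
  $\eta\Lambda$ from each $m_\beta$ with $\beta\neq\alpha$.
\item $m_\alpha$ receives $\theta$ from~$r_0$.
\item $z$ receives $1-1/\Lambda$ from $r_p$ and $\theta$ from~$z'$.
\item $z'$ receives $1-1/L$ from $r_0$ and from each selector, and $\theta$ from~$z$.
\item $g$ receives $(1-\eta)(1-1/\Lambda)$ from $r_p$, and $\eta v_i$ from $r_{d+i}$
  for $i\in[d]$.
\item $o_2$ receives $\theta$ from~$g$.
\end{enumerate}

For $\ell\geq1$, let $x_{\ell,k}$ be the date of the $\ell$-th discharge of~$r_k$, which
we say belongs to \emph{lap}~$\ell$, and define $y_{\ell,k}$ by
\begin{equation}\label{eq:scale}
  x_{\ell,k}=\Lambda^\ell\,3^k\,y_{\ell,k}/C.
\end{equation}
We also use~\eqref{eq:scale} for a fictitious lap~$0$, with $y_{0,d+i}=Y_0(i)$ for
$i\in[d]$ and $y_{0,k}=1$ for all other~$k$. All its dates are less than~$1$. The
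initial potentials are
\begin{align*}
  a(s_{k,\alpha})&=
  \begin{cases}
    b+\eta\sum_h\gamma_\alpha(k,h)x_{0,h}, & 0\leq k\leq d,\\
    b, & d<k<p,\\
    \theta, & k=p,
  \end{cases}
  &
  a(r_k)&=\begin{cases}b, & k=0,\\ 1/10, & k\neq0,\end{cases}\\
  a(z)&=b+1/3, & a(z')&=b+(1-1/L)x_{0,0},\\
  a(g)&=b+(1-\eta)/3, & a(m_\alpha)&=\theta,
\end{align*}
and the switch starts as in Proposition~\ref{prop:switch}. Thus $z'$ behaves as if it
had started from charge~$0$ and received an input from~$r_0$ at date~$x_{0,0}$, and we
count this among its inputs.

Comparing the influences on $g$ and~$z$, we see that until $g$ or a guard discharges,
their charges satisfy
\begin{equation}\label{eq:g}
  Q_g(x)=(1-\eta)Q_z(x)+\eta H(x),\qquad
  H(x)=\frac1x\sum_{\substack{\ell\geq1,\ i\in[d]\\x_{\ell,d+i}\leq x}}v_i\,x_{\ell,d+i}.
\end{equation}
Writing $Z_\ell$ for the column vector $(y_{\ell,d+i})_{i\in[d]}$, so that $Z_0=Y_0$,
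the order of discharges proved in the next lemma gives
\begin{equation}\label{eq:H}
  H(x_{n,p})=\frac{1-1/\Lambda}{\kappa\,y_{n,p}}
  \sum_{\ell=1}^n\Lambda^{\ell-n}\,\pi Z_\ell.
\end{equation}

Let $S_k$ stand for one discharge of each of $s_{k,1},s_{k,2},s_{k,3}$, in any order.

\begin{lemma}\label{lem:order}
In every run, the discharges of relays and testers form an initial segment of
\begin{equation*}
  S_p,\ r_0,\ S_0,\ r_1,\ S_1,\ \dots,\ r_p,\ S_p,\ r_0,\ S_0,\ \dots
\end{equation*}
Moreover, a relay or tester can be ready only if its next discharge belongs to the
first term of this list that is not yet complete.
\end{lemma}

\begin{proof}
Both claims hold initially. The second claim at one moment implies the first after the
next discharge, so it is enough to deduce the second claim from the first.

From time~$0$ or from its previous discharge until $S_{k-1}$ is next completed, the
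relay $r_k$ has potential at most $1/10+b+4/5<\theta$.

Now consider a tester $s_{k,\alpha}$, from its previous discharge until just before the
next discharge of~$r_k$. In this period each relay discharges at most once. A selector
becomes ready only through~$r_0$, so each selector discharges at most twice. Hence the
potential of the tester is at most
\begin{equation*}
  b+\eta\sum_h\gamma_\alpha(k,h)+4\eta\Lambda\leq b+5/6<\theta.
\end{equation*}
For $k\neq p$ the same bound holds before the first discharge of~$r_k$, because the
initial potential takes the place of the inputs from the relays $r_h$ with $h>k$.
\end{proof}

\begin{lemma}\label{lem:tests}
Suppose that $r_k$ discharges in lap $\ell\geq1$, and that $s_{k,\alpha}$ has received
no input from a selector since its previous discharge (or since time~$0$, if there is
none). Then this discharge of~$r_k$ makes $s_{k,\alpha}$ ready if and only if the
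corresponding inequality holds:
\begin{align}
  y_{\ell,0}&\leq2y_{\ell-1,p} && (k=0),\label{eq:t0}\\
  y_{\ell,j}&\leq(M_\alpha Z_{\ell-1})(j) && (k=j\in[d]),\label{eq:t1}\\
  y_{\ell,d+j}&\leq y_{\ell,j} && (k=d+j,\ j\in[d]),\label{eq:t2}\\
  y_{\ell,k}&\leq2y_{\ell,0} && (k\in\{p-1,p\}).\label{eq:t3}
\end{align}
If the inequality fails, only an input from a selector can make the tester ready later.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:order}, the first relay to discharge after the tester is~$r_{k+1}$,
which supplies~$b$. The inputs $\eta\gamma_\alpha(k,h)$ arrive at that moment or later.
They come from lap $\ell-1$ if $k\leq d$ and from lap~$\ell$ if $k>d$, and the initial
potentials account for lap~$0$. So~\eqref{eq:deadline} applies, and
substituting~\eqref{eq:scale} gives the four inequalities. The last claim holds because
no relay can discharge again before the tester does.
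\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix any $N\geq N_0$ threshold neurons, at least two of which have threshold greater
than~$1$. Then no algorithm decides, given non-negative rational influences and initial
potentials, whether
\begin{equation*}
  \PP(n_0<+\infty)>0.
\end{equation*}
If all thresholds are greater than~$1$, this remains true when the initial potentials
are required to be positive.
\end{theorem}

\begin{proof}
Given an automaton, build the net above on $N_0$ of the neurons, and leave the others
isolated with potential $1/10$. All data are rational, non-negative and computable from
the automaton. The initial potentials are positive if $b\geq1$ for every neuron. By
Theorem~\ref{thm:pfa}, it is enough to prove that $\PP(n_0<+\infty)>0$ if and only if
the automaton accepts some word.

\bigskip

Suppose first that $\PP(n_0<+\infty)>0$, and take a terminal run
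(Lemma~\ref{lem:runs}). No guard is ever ready in it. By
Proposition~\ref{prop:switch}, the neuron $g$ discharges. It first becomes ready at the
discharge of some relay~$r_k$ in some lap~$n\geq1$, where $k\in\{d+1,\dots,2d\}$ or
$k=p$.

All tester discharges that precede this one in the list of Lemma~\ref{lem:order} have
taken place. Selectors only influence testers with index in~$[d]$, so the instances of
\eqref{eq:t0}, \eqref{eq:t2} and~\eqref{eq:t3} that correspond to these discharges
hold. In particular, for $1\leq\ell\leq n$ we have
$y_{\ell,0}\leq2y_{\ell-1,p}\leq4y_{\ell-1,0}$, where for $\ell=1$ the second
inequality holds by definition. Together with~\eqref{eq:apart} and $L-1>3C$, this gives
\begin{equation}\label{eq:laps}
  x_{\ell,0}\leq4\Lambda x_{\ell-1,0},\qquad
  x_{\ell-1,p}<Cx_{\ell-1,0}<x_{\ell,0}/3\qquad(1\leq\ell\leq n).
\end{equation}

The first step is to show that $k=p$, the second is to read a word from the run, and
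the third is to show that a prefix of this word is accepted.

\medskip
\emph{First step.}

Suppose that $k\neq p$. The charge of~$z$ at date $x_{n,k}$ is less than $1/3$. For
$n=1$ this follows from its initial value, and for $n>1$ it follows
from~\eqref{eq:laps}, since the charge was less than~$1$ at date $x_{n-1,p}$. Also
by~\eqref{eq:laps}, we have $x_{\ell,d+i}<3^{\ell-n}x_{n,0}$ for $\ell<n$, so
\begin{equation*}
  H(x_{n,k})\leq C(1+3^{-1}+3^{-2}+\cdots)=3C/2.
\end{equation*}
Now~\eqref{eq:g} gives $Q_g(x_{n,k})<1/3+3\eta C/2<1$, a contradiction. Therefore
$k=p$.

\medskip
\emph{Second step.}

Since $k=p$, inequality~\eqref{eq:t3} with index $p-1$ holds in every lap
$\ell\leq n$. Hence
\begin{equation}\label{eq:window}
  x_{\ell,p-1}<Cx_{\ell,0}<(L-1)x_{\ell,0}\qquad(1\leq\ell\leq n).
\end{equation}
By~\eqref{eq:apart}, no selector discharges between the dates $x_{\ell,0}$ and
$x_{\ell,p-1}$. Furthermore, there is at most one selector discharge between
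$x_{\ell-1,0}$ and $x_{\ell,0}$. Indeed, two would give
$x_{\ell,0}>(L-1)^3x_{\ell-1,0}>4\Lambda x_{\ell-1,0}$, contradicting~\eqref{eq:laps}.
Let $\alpha_\ell$ be the letter of that selector, or any letter if there is none.

Let $j\in[d]$. The selector $m_{\alpha_\ell}$ does not influence $s_{j,\alpha_\ell}$,
so this tester gets no input from a selector between $x_{\ell-1,0}$ and
$x_{\ell,p-1}$. That interval contains its discharge following $x_{\ell,j}$, and also
its previous discharge (or time~$0$, if $\ell=1$). By Lemma~\ref{lem:tests},
inequality~\eqref{eq:t1} holds with $\alpha=\alpha_\ell$. With~\eqref{eq:t2} we get
$Z_\ell\leq M_{\alpha_\ell}Z_{\ell-1}$ in every coordinate. Since the matrices are
non-negative, the vectors $Y_\ell$ of the word $\alpha_1\cdots\alpha_n$ satisfy
\begin{equation*}
  Z_\ell\leq Y_\ell\qquad(0\leq\ell\leq n).
\end{equation*}

\medskip
\emph{Third step.}

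At date $x_{n,p}$ we have $Q_g\geq1$ and $Q_z<1$, so $H(x_{n,p})>1$ by~\eqref{eq:g}.
The guard~$z$ receives its inputs at the dates $x_{\ell,p}=\Lambda^\ell y_{\ell,p}/3$,
so $y_{n,p}>1$ by~\eqref{eq:clock}. Since
$(1-1/\Lambda)\sum_{\ell=1}^n\Lambda^{\ell-n}<1$, equation~\eqref{eq:H} shows that
$\pi Z_\ell>\kappa$ for some $\ell\leq n$. Then $\pi Y_\ell>\kappa$, and
$\alpha_1\cdots\alpha_\ell$ is accepted.

\bigskip

Suppose now that the automaton accepts some word. Appending the letter~$3$ does not
change the last vector~$Y_\ell$. After appending it sufficiently many times, we get a
word $\alpha_1\cdots\alpha_n$ with $n\geq1$ and
\begin{equation}\label{eq:accept}
  (1-1/\Lambda)\sum_{\ell=1}^n\Lambda^{\ell-n}\,\pi Y_\ell>\kappa.
\end{equation}
We construct a robust terminal run with $n$ laps. For $1\leq\ell\leq n$ and $j\in[d]$,
let
\begin{align*}
  y_{\ell,0}=y_{\ell,p-1}&=1, & y_{\ell,j}&=(1-\varepsilon)^{2\ell-1}Y_\ell(j),\\
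  y_{\ell,p}&=(1+\varepsilon)^\ell, & y_{\ell,d+j}&=(1-\varepsilon)^{2\ell}Y_\ell(j),
\end{align*}
where $\varepsilon>0$ is so small that all these numbers lie in $(2/3,2)$. The
dates~\eqref{eq:scale} are then in the order required by Lemma~\ref{lem:order}.

Let $m_{\alpha_\ell}$ discharge at date $8\Lambda^{\ell-1}$, which is greater than~$1$
and lies between $x_{\ell-1,p}$ and $x_{\ell,0}$. This selector is ready, either
initially or because $r_0$ discharged in lap $\ell-1$. Just before each discharge of a
relay~$r_k$, place the three discharges of~$S_{k-1}$ in a time interval of length less
than $\ln(6/5)$. The charge of~$r_k$ then exceeds $3\cdot\frac25\cdot\frac56=1$, so
$r_k$ is ready at its turn. No other neuron discharges up to date~$x_{n,p}$.

The testers are also ready at their turns. Indeed, inequalities \eqref{eq:t0},
\eqref{eq:t2} and~\eqref{eq:t3} hold strictly, and so does~\eqref{eq:t1} for
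$\alpha=\alpha_\ell$. A tester $s_{j,\alpha}$ with $j\in[d]$ and
$\alpha\neq\alpha_\ell$ receives $\eta\Lambda$ from $m_{\alpha_\ell}$ when its
potential is already at least~$b$. Since $x_{\ell,j}<\Lambda^\ell$, its charge at date
$x_{\ell,j}$ is at least $1-\eta+8\eta\Lambda^\ell/x_{\ell,j}>1$.

The dates of consecutive inputs of~$z'$ have ratio~$2L$, so its charge stays below~$1$.
By~\eqref{eq:clock}, the charge of~$z$ stays below~$1$ too, and $Q_z(x_{n,p})\to1$ as
$\varepsilon\to0$. By \eqref{eq:H} and~\eqref{eq:accept}, the number $H(x_{n,p})$ tends
to a limit greater than~$1$. So for small~$\varepsilon$, equation~\eqref{eq:g} gives
$Q_g(x_{n,p})>1$, and $g$ is ready by date~$x_{n,p}$.

We finish the run with the discharges of
\begin{equation*}
  s_{p,1},\ s_{p,2},\ s_{p,3},\ m_1,\ m_2,\ m_3,\ g,\ o_1,\ o_2,\ o,
\end{equation*}
each after a wait time of $\ln(2L)$. Each of these neurons is ready at its turn. In
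particular, $o_1$ has been ready from the start and $o_2$ is made ready by~$g$. The
charge of~$r_0$ stays below $\frac25/(1-1/(2L))<1$, so by Lemma~\ref{lem:order} no
relay or tester is ready at the end. The ratios between consecutive inputs of~$z'$
remain at least~$2L$, and $z$ gets no further input. The selectors and~$g$ end with
potential~$0$, and the switch ends in the state $(b,b,0)$. Hence the run is terminal.

The verification used only the order of the discharges and finitely many strict
inequalities between continuous functions of their times. Therefore the run is robust,
and $\PP(n_0<+\infty)>0$ by Lemma~\ref{lem:runs}.
\end{proof}

\begin{corollary}\label{cor:hyp}
It is undecidable whether $\PP(n_0<+\infty)>0$ for nets of $N_0$ identical neurons that
satisfy every hypothesis of~\cite[Theorem~4.3]{Cor} except that $\varphi$ also vanishes
on~$(0,2)$.
\end{corollary}

\begin{proof}
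Let $\varphi$ be the indicator function of $[2,+\infty)$, and let
$V(u,t)=1+(u-1)e^{-t}$ for $1\leq u<2$ and $V(u,t)=u$ otherwise. This is a threshold
neuron with $\theta=2$ for which no positive potential decays to zero. Apply
Theorem~\ref{thm:main} with positive initial potentials.
\end{proof}

\begin{corollary}
Fix $N\geq N_0$ threshold neurons with the staircase decay~\eqref{eq:stair}. Whether
$\PP(n_0<+\infty)>0$ is decidable from the non-negative rational influences and initial
potentials if and only if at most one threshold is greater than~$1$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:one} and Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}
Fix neurons as in Theorem~\ref{thm:main}, with $\varphi_i\leq1$ for all~$i$. There is
no computable positive integer function $F(W,a)$ such that $\PP(n_0<+\infty)>0$ always
implies $\PP(n_0\leq F(W,a))>0$. Nor is there one such that it always implies
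$\PP(n_0<+\infty)\geq1/F(W,a)$.
\end{corollary}

\begin{proof}
Suppose that the shortest word accepted by an automaton has length~$\ell_0$. By the
proof of Theorem~\ref{thm:main}, every terminal run of its net has at least $\ell_0$
laps, and~\eqref{eq:window} holds in the first~$\ell_0$ of them. In each of these laps,
$r_1$ discharges within time $\ln C$ after~$r_0$. Given the past up to the discharge
of~$r_0$, this has probability at most $1-1/C$. Hence $n_0\geq\ell_0$ almost surely and
\begin{equation*}
  0<\PP(n_0<+\infty)\leq(1-1/C)^{\ell_0}.
\end{equation*}
A function~$F$ of either kind would give a computable upper bound on~$\ell_0$. Trying
all words up to that length would then contradict Theorem~\ref{thm:pfa}.
\end{proof}

\begin{observation}
Thresholds greater than~$1$ are needed only in the switch, whose role is to make death
depend on a discharge of~$g$. If the switch is deleted, the same proof applies to
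excitatory nets in which every threshold is~$1$. For these leaky integrate-and-fire
nets with the staircase decay, Proposition~\ref{prop:one} decides whether death has
positive probability. Yet it is undecidable whether there is positive probability that
a given neuron discharges and the net dies.

Note also that Theorem~\ref{thm:main} separates $\PP(n_0<+\infty)=0$ from
$\PP(n_0<+\infty)>0$, and that its proof uses the exact values of the influences. Since
the zero-one law fails for threshold neurons, deciding whether $\PP(n_0<+\infty)=1$ is
a different problem, which we leave open.
\end{observation}

\begin{thebibliography}{99}

\bibitem{BK}
B.~Baeumer and C.~Kresin, \emph{Undecidability of stationarity for signed ReLU Hawkes
processes}, arXiv:2612.04766, 2026.

\bibitem{BC}
V.~D. Blondel and V.~Canterini, \emph{Undecidable problems for probabilistic automata
of fixed dimension}, Theory Comput. Syst. \textbf{36} (2003), 231--245.

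\bibitem{Cav}
M.~Cavaliere, O.~H. Ibarra, G.~P\u{a}un, O.~Egecioglu, M.~Ionescu, and S.~Woodworth,
\emph{Asynchronous spiking neural P systems}, Theoret. Comput. Sci. \textbf{410}
(2009), 2352--2364.

\bibitem{Cor}
L.~N. Coregliano, \emph{A continuous time stochastic model for biological neural nets},
arXiv:1507.06331, 2015.

\bibitem{DO}
A.~Duarte and G.~Ost, \emph{A model for neural activity in the absence of external
stimuli}, arXiv:1410.6086, 2014.

\bibitem{GL}
A.~Galves and E.~L\"ocherbach, \emph{Infinite systems of interacting chains with memory
of variable length---a stochastic model for biological neural nets}, J. Stat. Phys.
\textbf{151} (2013), 896--921.

\bibitem{HR}
T.~A. Henzinger and J.-F. Raskin, \emph{Robust undecidability of timed and hybrid
systems}, Hybrid Systems: Computation and Control, Lecture Notes in Comput. Sci.,
vol.~1790, Springer, 2000, pp.~145--159.

\bibitem{Maa}
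W.~Maass, \emph{Lower bounds for the computational power of networks of spiking
neurons}, Neural Comput. \textbf{8} (1996), 1--40.

\bibitem{Mos}
H.~Mostafa, \emph{Supervised learning based on temporal coding in spiking neural
networks}, IEEE Trans. Neural Netw. Learn. Syst. \textbf{29} (2018), 3227--3235.

\bibitem{Paz}
A.~Paz, \emph{Introduction to probabilistic automata}, Academic Press, 1971.

\bibitem{RT}
P.~Robert and J.~Touboul, \emph{On the dynamics of random neuronal networks},
arXiv:1410.4072, 2014.

\end{thebibliography}
\end{document}
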